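\documentclass[11pt, a4paper]{article}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tA}{\mathsf{A}}
\newcommand{\tB}{\mathsf{B}}
\newcommand{\tC}{\mathsf{C}}

\begin{document}
\title{Every open set is an ergodicity region for a family of finite nonlinear Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete-time nonlinear Markov chains on a finite state space whose transition probabilities are positive, affine in the current law, and affine in a parameter $\gamma\in[0,1]^s$. The parameters at which such a chain is exponentially ergodic form an open set, which is exhausted by the $k$-step Markov--Dobrushin conditions. We prove that this open set is arbitrary. For every $s$ and every $\alpha<1/2$ there is one finite state space on which each relatively open $U\subset[0,1]^s$ is realized by a family with Markov--Dobrushin coefficient at least $\alpha$ and a unique invariant measure. In $U$ the chain is exponentially ergodic. Outside $U$ both convergence and the law of large numbers fail for some initial law. The bound $1/2$ is sharp. For families with rational coefficients, the regions of exponential ergodicity are exactly the effectively open sets. With real coefficients, the number of steps $k$ that is needed can exceed any prescribed continuous function on $U$.\newline
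Keywords: 60J05; nonlinear Markov chains; ergodicity region; Markov--Dobrushin condition; universality; law of large numbers
\end{abstract}

\section{Introduction}
\label{S:1}
This article concerns the set of parameters at which a family of nonlinear Markov chains is ergodic. The transition kernel $P_\mu(x,\cdot)$ of such a chain depends on its current law $\mu$. The basic test for ergodicity is due to Butkovsky \cite{butkovsky} for one step and to Shchegolev \cite{shchegolev} for $k$ steps. It compares the best constants in two inequalities for the $k$-step kernel $Q_\mu$, the Markov--Dobrushin condition
\begin{align}
\|Q_\mu(x,\cdot)-Q_\nu(y,\cdot)\|_{TV}\le 2(1-\alpha_k),\qquad x,y\in E,\quad \mu,\nu\in\mathcal P(E),
\label{alpha}
\end{align}
and the Lipschitz condition
\begin{align}
\|Q_\mu(x,\cdot)-Q_\nu(x,\cdot)\|_{TV}\le\lambda_k\|\mu-\nu\|_{TV},\qquad x\in E,\quad \mu,\nu\in\mathcal P(E).
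\label{lambda}
\end{align}
If $\lambda_k<\alpha_k$, the chain converges exponentially fast.

The example in \cite{shchegolev} is a family of kernels, affine in $\mu$ and in a parameter $\gamma$, which fails the test for $k=1$ and passes it for $k=3$. Shchegolev and Veretennikov \cite{sv} point out that a suitable $k$ is not known beforehand, and give a spectral condition for small perturbations of linear chains. Further sufficient conditions appear in \cite{saburov,fasino,hsu}. Each of them certifies a part of the parameter space. We ask what the whole region can be, and how large $k$ must be to cover it. For linear chains the test never needs more than $|E|^2$ steps, so the region is semialgebraic. For affine kernels each fixed $k$ still gives a semialgebraic set.

We show that the union of these sets over $k$ can be any open set, even when the state space is fixed in advance. With rational coefficients one obtains exactly the effectively open sets. This happens immediately beyond the reach of the one-step test: an affine kernel with $\alpha_1\ge1/2$ is always ergodic, whereas in our families $\alpha_1$ is as close to $1/2$ as we wish. Our state spaces are very large, and we do not estimate their size.

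The closest earlier results are undecidability theorems. Global stability is undecidable for piecewise affine maps \cite{bbkt} and for polynomial differential equations \cite{korda,sll}, and so is positivity along a given orbit of a polynomial map \cite{moosbrugger}. These are statements about individual systems with rational coefficients, while we prescribe the behaviour at every real parameter. Their proofs use case distinctions, continuous time or unbounded variables, none of which is available for a quadratic self-map of a simplex. In form, our result for rational coefficients resembles the description of entropies of tiling systems by Hochman and Meyerovitch \cite{hm}.

The main tool is a polynomial map driven by an irrational rotation, which collapses the fibre over one angle to a point $v$. Such pinched skew products are known from the theory of strange nonchaotic attractors \cite{gopy,glendinning}. We show that $v$ can store an infinite table, somewhat as a parameter determines a kneading sequence \cite{mt}, and that the pinch forces every compact invariant set to read this table consistently. Two tables are then checked against each other, an idea which goes back to games with private information \cite{pr}.

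Section \ref{S:2} states and proves the main theorem. Section \ref{S:3} gives examples of ergodicity regions. Section \ref{S:4} shows that the law of large numbers holds for our families exactly on the prescribed set.

\section{Ergodicity regions for $k$-step transitions}
\label{S:2}
Let $E$ be finite and $\|\mu-\nu\|_{TV}=\sum_x|\mu(x)-\nu(x)|$. The chain $(X^\mu_n)_{n\ge0}$ has laws $\mu_0=\mu$ and $\mu_{n+1}=T\mu_n:=\mu_nP_{\mu_n}$, and its transition matrix at time $n$ is $P_{\mu_n}$. The $k$-step kernel is $Q_\mu=P_{\mu_0}\cdots P_{\mu_{k-1}}$, and $\alpha_k,\lambda_k$ always denote the best constants in \eqref{alpha} and \eqref{lambda}.

The chain is \emph{ergodic} if there is a measure $\pi$ with $\mu_n\to\pi$ for all $\mu$. It is \emph{exponentially ergodic} if $\sup_\mu\|\mu_n-\pi\|_{TV}\le Cq^n$ for some $C$ and $q<1$. We use the following result of \cite[Theorem 2.2]{butkovsky} and \cite[Theorem 1]{shchegolev}: if $\lambda_1<\infty$, $\alpha_k>0$ and $\lambda_k\le\alpha_k$, then the chain is ergodic, and it is exponentially ergodic if $\lambda_k<\alpha_k$.

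A kernel is \emph{affine} if
\[
P_\mu(x,z)=\sum_{x'\in E}\mu(x')\,p(x,x',z),\qquad p(x,x',\cdot)\in\mathcal P(E).
\]
Dobrushin's inequality for the matrix $p(x,\cdot,\cdot)$ then gives $\lambda_1\le1-\alpha_1$. Hence $\alpha_1\ge1/2$ implies ergodicity; compare \cite{gly}.

A \emph{family} is a collection of affine kernels on $E$ whose coefficients $p(x,x',z)$ are positive affine functions of $\gamma\in[0,1]^s$. It is \emph{rational} if these functions have rational coefficients. Positivity gives $\alpha_k>0$ for all $k$. Openness of subsets of $[0,1]^s$ is understood in the relative topology. A set $U\subset[0,1]^s$ is \emph{effectively open} if some algorithm lists open boxes with rational vertices whose union meets $[0,1]^s$ exactly in $U$.

\begin{theorem}[Description of ergodicity regions]
\label{th1}
Let $s\ge1$ and $0<\alpha<1/2$. There are a finite set $E$, a measure $\pi\in\mathcal P(E)$ and constants $q<1$, $c>0$ such that for every open $U\subset[0,1]^s$ some family on $E$ has the following properties.
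\begin{itemize}
\item[(a)] For every $\gamma$ we have $\alpha_1\ge\alpha$. The measure $\pi$ is invariant and attracts all measures close to it, and $T$ has no other periodic point.
\item[(b)] If $\gamma\in U$, then $\sup_\mu\|\mu_n-\pi\|_{TV}\le C(\gamma)q^n$ for all $n$.
\item[(c)] If $\gamma\notin U$, then some initial law satisfies $\|\mu_n-\pi\|_{TV}\ge c$ for all $n$. In particular, $\lambda_k>\alpha_k$ for all $k$.
\end{itemize}
Either one of the following can be required in addition.
\begin{itemize}
\item[(d)] If $U$ is effectively open, the family is rational.
\item[(e)] For a given continuous $\Phi:U\to\R$, all $\gamma\in U$ and all $1\le k\le\Phi(\gamma)$, we have $\lambda_k>\alpha_k$ and $\sup_\mu\|\mu_k-\pi\|_{TV}>c/2$.
\end{itemize}
Conversely, for any family on any finite set, the region of exponential ergodicity equals $\bigcup_k\{\gamma:\lambda_k<\alpha_k\}$. It is open, and it is effectively open if the family is rational.
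\end{theorem}

The converse is routine, and it concerns exponential ergodicity only. The direct part will be deduced from the next theorem, in which the state space may depend on $U$.

\begin{theorem}
\label{th2}
Let $0<\alpha<1/2$ and let $U\subset[0,1]^s$ be effectively open. Then there are $E,\pi,q,c$ and a rational family on $E$ with properties (a), (b) and (c).
\end{theorem}

The proof occupies the next four subsections. Polynomials in complex variables are understood as polynomials in their real and imaginary parts. We write $|\cdot|$ for the Euclidean norm and $e_1,e_2,\dots$ for the standard basis vectors.

\subsection{Storing a table in one vector}
Let $\T=\R/\mathbb Z$, let $\e:\T\to\{z\in\mathbb C:|z|=1\}$ be the standard isomorphism, and let $\langle t\rangle$ be the distance from $t$ to the nearest integer. For $\theta\in\T^m$ put
\[
u(\theta)=(\e(\theta_l)-1)_{l\le m}\in\R^{2m},\qquad\|\theta\|=|u(\theta)|.
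\]
Then $|u(\theta)-u(\theta')|=\|\theta-\theta'\|$ and $\|\theta\|\ge\langle\theta_l\rangle$ for each $l$.

Call $\vartheta\in\T^m$ \emph{admissible} if $\e(\vartheta_l)=\varpi_l/\overline{\varpi}_l$, where $\varpi_1=2+\ii,\varpi_2,\dots,\varpi_m$ are Gaussian integers whose norms are distinct odd primes. By unique factorization the numbers $\e(\vartheta_l)$ are multiplicatively independent. By Kronecker's theorem the points $j\vartheta$, $j\ge1$, are therefore dense in $\T^m$.

A point $\theta$ is \emph{regular} if none of its coordinates is a dyadic rational. For such a point let $L(\theta_1)\ge0$ be the number of zeros before the first one in the binary expansion of $\theta_1$. A \emph{table} is a map $\tA$ from the regular points to $\{1,\dots,N\}$ such that $\tA(\theta)$ is determined by the first $L(\theta_1)+1$ binary digits of the coordinates of $\theta$. A table is locally constant, but it has infinitely many independent entries.

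\begin{lemma}
\label{l:rot}
Let $\vartheta$ be admissible. Then $\prod_{j=1}^n\|j\vartheta\|\ge5^{-n}$ for all $n$. Moreover, there is $\Lambda\ge5$ such that $\tA(\theta)=\tA(j\vartheta)$ for every table $\tA$, every $j\ge1$ and every regular $\theta$ with $\|\theta-j\vartheta\|<\Lambda^{-j}$.
\end{lemma}

\begin{proof}
For the first claim we use an identity exploited by Hardy and Littlewood \cite{hl}. The numbers $h_n=\prod_{j=1}^n(1-\omega^j)^{-1}$ satisfy
\[
nh_n=\sum_{j=1}^n\frac{h_{n-j}}{1-\omega^j}.
\]
For $|\omega|<1$ this is Newton's identity for the complete symmetric functions of $1,\omega,\omega^2,\dots$, so it is an identity of rational functions. Take $\omega=\e(\vartheta_1)=(3+4\ii)/5$. Since $5^j(1-\omega^j)$ is a nonzero Gaussian integer, $|1-\omega^j|\ge5^{-j}$. Induction gives $|h_n|\le5^n$, which implies the claim.

Baker's theorem on linear forms in logarithms \cite[Theorem 3.1]{baker} has the following consequence: if $\e(t)$ is algebraic and not a root of unity, then $\langle nt\rangle\ge(2n)^{-b_0}$ for some $b_0$ and all $n\ge1$. Choose one $b_0$ for all the $\vartheta_l$, and put $R=2^{L(j\vartheta_1)+1}$. Since $\langle j\vartheta_1\rangle<2/R$, we have $R\le2(2j)^{b_0}$. The distance from $j\vartheta_l$ to $R^{-1}\mathbb Z$ equals
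\[
R^{-1}\langle Rj\vartheta_l\rangle\ge R^{-1}(2Rj)^{-b_0}.
\]
This is at least a fixed negative power of $2j$, hence at least $\Lambda^{-j}$ for a suitable $\Lambda$. So the coordinates of $\theta$ and $j\vartheta$ have the same first $L(j\vartheta_1)+1$ digits.
\end{proof}

\begin{lemma}
\label{l:cell}
Let $\vartheta\in\T^m$ be admissible and $N\ge1$. There is a polynomial map $f:\mathbb C^m\times\R^D\to\R^D$ with rational coefficients, for some $D$, with the following properties. Write $f_\theta(x)=f((\e(\theta_l))_l,x)$. Then $f_0\equiv0$. For every table $\tA$ there is a vector $v$, $|v|\le N+1$, such that whenever all the points $\theta+n\vartheta$, $n\ge0$, are regular, some sequence $(x_n)$ satisfies
\[
x_{n+1}=v+f_{\theta+n\vartheta}(x_n),\qquad|x_n-\tA(\theta+n\vartheta)e_1|\le\tfrac18,\qquad n\ge0.
\]
\end{lemma}

\begin{proof}
Define symmetric matrices, linear in $u$, by $M(u_1)=(u_1)$ and
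\[
M(u_1,\dots,u_{i+1})=\begin{pmatrix}M(u_1,\dots,u_i)&u_{i+1}I\\u_{i+1}I&-M(u_1,\dots,u_i)\end{pmatrix}.
\]
Then $M(u)^2=|u|^2I$, so $|M(u)y|=|u||y|$. Let $D$ be the size of $M(u)$ for $u\in\R^{2m}$.

Let $g:\R^D\to\R^D$ apply the polynomial $2\prod_{a=1}^N(t-a)$ to the first coordinate and keep the others. Choose $0<\rho\le1/8$ so that the derivative of this polynomial has modulus at least $1$ within distance $\rho$ of its roots. For each $a$, the map $g$ then has a $1$-Lipschitz right inverse $g_a^{-1}$ on the ball $\{|y|\le\rho\}$ with $g_a^{-1}(0)=ae_1$. Fix an integer $K\ge2N\Lambda/\rho$, so that $5/K\le1/\Lambda\le1/5$, and set
\[
f_\theta(x)=K\,M(u(\theta))\,g(x).
\]

Given $\tA$, we first construct a solution over the points $j\vartheta$. For $j\ge1$ write $a_j=\tA(j\vartheta)$, $\delta_j=\|j\vartheta\|$ and $M_j=M(u(j\vartheta))$. Let $\Pi_r$ be the radial projection onto the closed ball of radius $r$ about $0$. It satisfies $|\Pi_ry-\Pi_{r'}y'|\le|y-y'|+|r-r'|$. For a sequence $(y_j)_{j\ge1}$ with $|y_j|\le\rho$ put $x_j=g_{a_j}^{-1}(y_j)$. The map
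\[
(y_j)_j\mapsto\left((KM_j)^{-1}\Pi_{K\rho\delta_j}(x_{j+1}-x_1)\right)_j
\]
sends the set of such sequences into itself and is continuous in the product topology. By the Schauder--Tychonoff theorem it has a fixed point, for which
\begin{align}
KM_jy_j=\Pi_{K\rho\delta_j}(x_{j+1}-x_1),\qquad j\ge1.
\label{fixed}
\end{align}

We claim that the projections in \eqref{fixed} can be dropped. Fix $n\ge1$ and put $\Delta_j=|x_{n+j}-x_j|\le N$. The matrix $M_{n+j}-M_j$ has norm $\delta_n$, and $|\delta_{n+j}-\delta_j|\le\delta_n$. Therefore, if $a_{n+j}=a_j$, then
\begin{align*}
K\delta_j\Delta_j\le|KM_j(y_{n+j}-y_j)|&\le|KM_{n+j}y_{n+j}-KM_jy_j|+K\rho\delta_n\\
&\le\Delta_{j+1}+2K\rho\delta_n.
\end{align*}
Suppose that $a_{n+j}=a_j$ for $1\le j\le\ell$, where $\ell\ge0$. Iteration and the product bound of Lemma \ref{l:rot} give
\[
\Delta_1\le2K\rho\delta_n\sum_{j=1}^{\ell}(5/K)^j+N(5/K)^\ell\le\tfrac12K\rho\delta_n+N\Lambda^{-\ell}.
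\]
If $\ell$ can be taken arbitrarily large, the last term disappears. Otherwise take the largest $\ell$. Then $a_{n+\ell+1}\ne a_{\ell+1}$, so $\delta_n\ge\Lambda^{-\ell-1}$ by Lemma \ref{l:rot}, and $N\Lambda^{-\ell}\le N\Lambda\delta_n\le\frac12K\rho\delta_n$. In both cases $|x_{n+1}-x_1|\le K\rho\delta_n$, as claimed.

With $v=x_1$ we now have $x_{j+1}=v+f_{j\vartheta}(x_j)$ and $|x_j-a_je_1|\le1/8$. Finally, let $\theta$ be as in the statement. Choose $j_i$ such that $j_i\vartheta\to\theta$ and $x_{j_i}$ converges. For each $n$ the vectors $x_{j_i+n}$ converge by continuity, and $a_{j_i+n}=\tA(\theta+n\vartheta)$ for large $i$. The limits form the required sequence.
\end{proof}

A variable which evolves as in Lemma \ref{l:cell} will be called a \emph{cell}. It \emph{displays} the letter $a$ if $|x-ae_1|<1/4$. We allow any finite alphabet, by numbering its letters.

\subsection{A polynomial map which tests the parameter}

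\begin{lemma}
\label{l:test}
Let $U\subset[0,1]^s$ be effectively open. There is a polynomial self-map $G_\gamma$ of a Euclidean space, affine in $\gamma$ and with rational coefficients, and there are a compact set $\mathcal K$ and a bounded open set $\mathcal O\supset\mathcal K$ independent of $\gamma$, such that:
\begin{itemize}
\item[(i)] if $\gamma\notin U$, some forward orbit lies in $\mathcal K$;
\item[(ii)] if $\gamma\in U$, no forward orbit lies in a compact subset of $\mathcal O$;
\item[(iii)] for every $\gamma$, no periodic orbit lies in $\mathcal O$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The machine.} For $-1<\gamma_i<2$ put $\tau_i=(1+\gamma_i)/4$, and define $\varphi_i\in(0,1/4)$ by
\[
\e(\varphi_i)=\frac{1+\ii\tau_i}{1-\ii\tau_i}.
\]
The function $\gamma_i\mapsto\varphi_i$ is computable and strictly increasing. We may assume that the boxes which define $U$ lie in $(-1,2)^s$. Let $\mathcal J$ consist of the boxes $J=\prod_i(J_i^-,J_i^+)$ with dyadic vertices whose closure lies in the image of one of them. Then $\mathcal J$ can be listed by an algorithm, and $\gamma\in U$ if and only if $\varphi=(\varphi_i)_i$ belongs to some $J\in\mathcal J$.

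Consider the following deterministic Turing machine with a tape of exactly $L$ squares. Its input is a box $J$, with the numbers $J_i^\pm$ written as $L$-digit binary fractions on $2s$ parallel tracks. On another track it lists $\mathcal J$. It accepts when it finds $J$ and rejects when it runs out of space. Thus it accepts only boxes from $\mathcal J$, and it accepts each of them when $L$ is large.

We write its configurations, including the state and the position of the head, as words of length $L$ over a fixed alphabet $\Sigma=\{0,1\}^b$. For words $w,w'$ of equal length consider the relations:
\begin{itemize}
\item $w=w'$;
\item $w'$ is an accepting configuration;
\item $w'\vdash w$, that is, the machine passes from $w'$ to $w$ in one step;
\item $\mathrm{In}_i$, for $i\le s$: the word $w'$ is the initial configuration for a box $J$, and the first track of $w$, read as a binary fraction, lies in $[J_i^-,J_i^+)$.
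\end{itemize}
Each is recognized by a finite automaton reading $w$ and $w'$ in parallel. Hence there is a homomorphism $\mathsf h$ from $(\Sigma\times\Sigma)^*$ onto a finite monoid such that $\mathsf h(w,w')$ determines which of the relations hold. We say that this element \emph{reports} them.

\emph{The rules.} Fix an admissible $\vartheta\in\T^{2b+1}$, and write points of this torus as $\theta=(\eta,\xi,\xi')\in\T\times\T^b\times\T^b$. For regular $\theta$, the first $L(\eta)$ digits of $\xi$ and $\xi'$ form words $w$ and $w'$ over $\Sigma$. Let $\mathsf d(\theta)\in\{0,1\}^{2b+1}$ be the vector of first digits of $\theta$. Then
\[
\tC(\theta)=(\mathsf d(\theta),\mathsf h(w,w'))
\]
is a table. Let $\theta^{(i)}$ be the point $\theta$ with $\xi_1$ replaced by $\xi_1-\varphi_i$. For distinct $\xi_1,\varphi_i\in(0,1/2)$, the first digit of $\xi_1-\varphi_i$ is $0$ if $\xi_1>\varphi_i$ and $1$ if $\xi_1<\varphi_i$.

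Let $\Gamma=\{\circ\}\cup(\{1,\dots,s\}\times\{0,1\})$. We impose the following rules on an angle $\theta$, two letters $\mathsf a,\mathsf b\in\Gamma$, and letters $\mathsf c=(\mathsf d,\mathsf m)$, $\mathsf c'=(\mathsf d',\mathsf m')$, $\mathsf c^1,\dots,\mathsf c^s$ from the alphabet of $\tC$.
\begin{itemize}
\item[(R1)] $\langle\theta_l-(4\mathsf d_l+2\mathsf d'_l+1)/8\rangle\le1/8$ for every coordinate $l$.
\item[(R2)] $\mathsf m$ is the identity if $\mathsf d_\eta=1$, and $\mathsf m=\mathsf h(\mathsf d_\xi,\mathsf d_{\xi'})\,\mathsf m'$ otherwise.
\item[(R3)] If $\mathsf m$ reports $w=w'$, then $\mathsf a=\mathsf b$.
\item[(R4)] If $\mathsf m$ reports that $w'$ is accepting, or if it reports $w'\vdash w$ and $\mathsf a\ne\circ$, then $\mathsf b\ne\circ$.
\item[(R5)] If $\mathsf m$ reports $\mathrm{In}_i$ and $\mathsf b=(i,\epsilon)$, then the $\xi_1$-digit in $\mathsf c^i$ equals $\epsilon$.
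\end{itemize}
Rules (R1) and (R2) hold for $\mathsf c=\tC(\theta)$ and $\mathsf c'=\tC(2\theta)$.

\emph{The map.} The first variables of $G_\gamma$ are $z\in\mathbb C^{2b+1}$, $\zeta\in\mathbb C^s$ and $\upsilon\in\R$, with
\[
z_l\mapsto\e(\vartheta_l)z_l\,\frac{3-|z_l|^2}{2},\qquad\zeta_i\mapsto1+\ii\tau_i(1+\zeta_i),\qquad\upsilon\mapsto2\upsilon^2-1.
\]
The parameter enters only here, and $\upsilon$ is needed only in Section \ref{S:4}. Let $\theta$ be the angle of $z$. If $1/2<|z_l|<3/2$ for all $l$, then $\theta$ advances by $\vartheta$ at each step and $|z_l|\to1$. Also $\zeta_i\to\e(\varphi_i)$, because $\tau_i<1$.

Apply Lemma \ref{l:cell} three times: to the torus of the coordinates $(\eta,\xi)$ with alphabet $\Gamma$, to that of $(\eta,\xi')$ with alphabet $\Gamma$, and to the full torus with the alphabet of $\tC$. This gives $f^{\tA},f^{\tB},f^{\tC}$. The map $G_\gamma$ has variables $v^{\tA},v^{\tB},v^{\tC}$, which it leaves unchanged. With $\hat f_\theta=v^{\tC}+f^{\tC}_\theta$, its remaining variables are the cells
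\begin{gather*}
x^{\tA}\mapsto v^{\tA}+f^{\tA}_{(\eta,\xi)}(x^{\tA}),\qquad x^{\tB}\mapsto v^{\tB}+f^{\tB}_{(\eta,\xi')}(x^{\tB}),\\
x^{\tC}\mapsto\hat f_\theta(x^{\tC}),\qquad x'\mapsto\hat f_{2\theta+\vartheta}(\hat f_{2\theta}(x')),\qquad x^i\mapsto\hat f_{\theta^{(i)}}(x^i),\quad i\le s.
\end{gather*}
The subscripts abbreviate polynomial expressions in $z$ and $\zeta$. Thus $\theta$ stands for $z$, the angles $2\theta$ and $2\theta+\vartheta$ stand for $(z_l^2)_l$ and $(\e(\vartheta_l)z_l^2)_l$, and $\theta^{(i)}$ stands for $z$ with its $\xi_1$-coordinate multiplied by $\overline\zeta_i$. The letters displayed by these cells are called $\mathsf a,\mathsf b,\mathsf c,\mathsf c',\mathsf c^i$ respectively.

Let $N$ bound the sizes of the alphabets. The set $\mathcal K$ is defined by the following conditions: $|z_l|=|\zeta_i|=1$; $|\upsilon|\le1$; the vectors $v$ have norm at most $N+1$; every cell is within distance $1/8$ of a letter; and (R1)--(R5) hold. The set $\mathcal O$ is defined by: $1/2<|z_l|<3/2$; $|\zeta_i|,|\upsilon|<2$; the vectors $v$ have norm less than $N+2$; every cell displays a letter; and the rules hold with ``$<1/4$'' in place of ``$\le1/8$'' in (R1). Claim (iii) holds because $\vartheta_1$ is irrational.

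\emph{Proof of (i).} Let $\gamma\notin U$. We give every word a label in $\Gamma$. The label is $\circ$ unless the word is a configuration from which the machine accepts. If it is such a configuration and is initial, its box $J$ belongs to $\mathcal J$, so $\varphi\notin J$. Then we choose a label $(i,0)$ with $\varphi_i\le J_i^-$, or a label $(i,1)$ with $\varphi_i\ge J_i^+$. The remaining words get the label $(1,0)$.

Let $\tA(\eta,\xi)$ be the label of $w$ and $\tB(\eta,\xi')$ the label of $w'$. These are tables. By construction, all the rules hold for the letters
\begin{align}
\tA(\eta,\xi),\quad\tB(\eta,\xi'),\quad\tC(\theta),\quad\tC(2\theta),\quad\tC(\theta^{(i)}).
\label{letters}
\end{align}
Let $v^{\tA},v^{\tB},v^{\tC}$ be the vectors which Lemma \ref{l:cell} assigns to the three tables. For almost every $\theta$, all the points $\theta+n\vartheta$, $2\theta+n\vartheta$ and $\theta^{(i)}+n\vartheta$ are regular. Start from such an angle, with $|z_l|=1$, $\zeta_i=\e(\varphi_i)$ and any $\upsilon\in[-1,1]$. Lemma \ref{l:cell} supplies a trajectory for each cell. For $x'$ we use every second term of the sequence over $2\theta$. At all times the cells are within distance $1/8$ of the letters \eqref{letters} at the current angle, so the orbit lies in $\mathcal K$.

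\emph{Proof of (ii).} Let $\gamma\in U$, and suppose that an orbit lies in a compact subset of $\mathcal O$. Its $\omega$-limit set $\Omega\subset\mathcal O$ is compact and satisfies $G_\gamma(\Omega)=\Omega$. On $\Omega$ we have $|z_l|=1$ and $\zeta_i=\e(\varphi_i)$, the vectors $v$ are constant, and $\theta$ takes all values in the torus.

Put $y_1=v^{\tC}$ and $y_{j+1}=\hat f_{j\vartheta}(y_j)$. A point of $\Omega$ with $\theta=j\vartheta$, $j\ge1$, is the $j$-th image of a point with $\theta=0$. Since $\hat f_0$ is the constant $v^{\tC}$, such a point has $x^{\tC}=y_j$ and $x'=y_{2j}$. For the same reason, $x^i=y_j$ at every point with $\theta^{(i)}=j\vartheta$. Likewise $x^{\tA}$ is determined by $j$ when $(\eta,\xi)$ agrees with the corresponding coordinates of $j\vartheta$, and so is $x^{\tB}$ when $(\eta,\xi')$ does.

We show that the letter displayed by $y_j$ is $\tC(j\vartheta)$. Fix a coordinate $l$, and let $d_j$ be the $l$-th digit in this letter. By the relaxed rule (R1), $j\vartheta_l$ has a real representative $t_j$ with $|t_j-(4d_j+2d_{2j}+1)/8|<1/4$. The numbers $2t_j-d_j$ and $t_{2j}$ differ by an integer. Their distances from $(2d_{2j}+1)/4$ are less than $1/2$ and $3/8$ respectively, so they are equal. Hence
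\[
t_j=\sum_{n\ge0}2^{-n-1}d_{2^nj},
\]
and $d_j$ is the first digit of the irrational number $j\vartheta_l$. The monoid element is then correct by (R2) and induction on $L(j\vartheta_1)$.

Each of the cells $x^{\tA},x^{\tB},x^{\tC},x^i$ has its own angle, namely $(\eta,\xi)$, $(\eta,\xi')$, $\theta$ or $\theta^{(i)}$. We have found a dense set of values of this angle over each of which the cell displays only one letter. The letters are locally constant on the compact set $\Omega$, so the same letter is displayed over a neighbourhood of each such value. Consequently there are functions $\tA^*,\tB^*$ and a residual set $\Theta\subset\T^{2b+1}$ such that at all points of $\Omega$ with $\theta\in\Theta$ the angles $\theta,\theta^{(i)}$ are regular and
\[
\mathsf a=\tA^*(\eta,\xi),\qquad\mathsf b=\tB^*(\eta,\xi'),\qquad\mathsf c=\tC(\theta),\qquad\mathsf c^i=\tC(\theta^{(i)}).
\]
What matters is that $\tA^*$ does not depend on $\xi'$ and $\tB^*$ does not depend on $\xi$.

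Take $J\in\mathcal J$ containing $\varphi$, and an accepting run $w_0\vdash\dots\vdash w_n$ on the input $J$, with tape length $L$. Choose:
\begin{itemize}
\item a point $\eta\in(2^{-L-1},2^{-L})$;
\item points $\xi^j,\xi'^j$ in the open dyadic cube with digits $w_j$, for $0\le j\le n$;
\item points $\xi^{i,0}$, $\xi^{i,1}$ with first coordinates in $(\varphi_i,J_i^+)$ and $(J_i^-,\varphi_i)$ respectively, for $i\le s$.
\end{itemize}
These choices range over a nonempty open subset of a torus, and preimages of $\Theta$ under coordinate projections are residual. By Baire's theorem we may therefore assume that all triples $(\eta,\xi,\xi')$ formed from the chosen points belong to $\Theta$.

By (R3), $\tA^*(\eta,\xi^j)=\tB^*(\eta,\xi'^j)$; call this letter $\mathsf b_j$. By (R4), $\mathsf b_n\ne\circ$. By (R4) at $(\eta,\xi^{j+1},\xi'^j)$, if $\mathsf b_{j+1}\ne\circ$ then $\mathsf b_j\ne\circ$. Thus $\mathsf b_0=(i,\epsilon)$ for some $i$ and $\epsilon$. At $(\eta,\xi^{i,1-\epsilon},\xi'^0)$ the relation $\mathrm{In}_i$ holds, and the $\xi_1$-digit in $\mathsf c^i$ is $1-\epsilon$. This contradicts (R5).
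\end{proof}

\subsection{Passing to a self-map of a cube}
The gap between $\mathcal K$ and the complement of $\mathcal O$ allows a polynomial to enforce the rules. We use homogeneous coordinates, so that the approximation error affects only a scalar factor. Let $d-1$ be the dimension of the space in Lemma \ref{l:test}.

\begin{lemma}
\label{l:cube}
For every $\sigma\in(0,1)$ there are $\kappa>0$ and a polynomial map $F_\gamma:[-1,1]^d\to[-\sigma,\sigma]^d$, affine in $\gamma$ and with rational coefficients, such that:
\begin{itemize}
\item[(i)] every orbit $(x_j)$ of $G_\gamma$ in $\mathcal K$ lifts to an orbit $t_j(1,x_j)$ of $F_\gamma$ in $[-\sigma,\sigma]^d$ with $|t_j-\kappa|\le\kappa/4$;
\item[(ii)] if $\gamma\in U$, then $|F_\gamma^j(y)|_\infty\le C(\gamma)4^{-j}$ for all $y$ and $j$;
\item[(iii)] for every $\gamma$, the only periodic point is $0$, and $|F_\gamma(y)|_\infty\le|y|_\infty/4$ for $|y|_\infty\le\kappa/2$.
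\end{itemize}
\end{lemma}

\begin{proof}
Choose $\kappa$ with $2\kappa\max(1,|x|_\infty,|G_\gamma(x)|_\infty)\le\sigma$ for all $x\in\mathcal O$ and all $\gamma$. Let $\chi:\R^d\to[0,1]$ be continuous, equal to $1$ on $\{t(1,x):|t-\kappa|\le\kappa/4,\ x\in\mathcal K\}$, and with compact support in $\{t(1,x):\kappa/2<t<2\kappa,\ x\in\mathcal O\}$.

Let $\ell\ge1$ bound the degree of $G_\gamma$. The formula $\widehat G_\gamma(t(1,x))=t^\ell(1,G_\gamma(x))$ defines a homogeneous polynomial map, and $|\widehat G_\gamma(y)|_\infty\le C_0|y|_\infty$ on the cube for all $\gamma$. By the Weierstrass theorem there is a rational polynomial $\psi$ with $|\psi-\kappa\chi t^{-\ell}|\le\kappa/(4C_0)$ on the cube. Put $F_\gamma=\psi\widehat G_\gamma$. Then
\begin{align}
|F_\gamma(y)-\kappa\chi(y)(1,G_\gamma(x))|_\infty\le\kappa|y|_\infty/4,
\label{approx}
\end{align}
where $y=t(1,x)$ if $\chi(y)>0$, and the subtracted term is zero otherwise. Hence $|F_\gamma|_\infty\le\sigma$. Since $F_\gamma(t(1,x))$ is always a multiple of $(1,G_\gamma(x))$, claim (i) follows from \eqref{approx} by induction, with $t_0=\kappa$.

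If $\chi(y)=0$, then \eqref{approx} gives $|F_\gamma(y)|_\infty\le|y|_\infty/4$ and $\chi(F_\gamma(y))=0$. As long as $\chi$ stays positive along an orbit of $F_\gamma$, the corresponding points $x$ follow an orbit of $G_\gamma$ in a fixed compact set $\mathcal K'\subset\mathcal O$. Together with Lemma \ref{l:test}(iii), this proves (iii).

If $\gamma\in U$, the decreasing compact sets $\bigcap_{j=0}^nG_\gamma^{-j}(\mathcal K')$ have empty intersection, so one of them is empty. Thus every orbit reaches $\{\chi=0\}$ within a bounded time, which proves (ii).
\end{proof}

\subsection{Passing to a nonlinear Markov chain}
Increasing $\alpha$ if necessary, we assume that it is rational. The chain will collect independent samples from its own law and evaluate an unbiased estimator of $F_\gamma$ on them, although its whole state is erased with probability $\alpha$ at every step.

Let $S=\{0,\pm e_1,\dots,\pm e_d\}$. For $|y|_\infty\le1/(2d)$ and a rational $\varepsilon\in(0,1)$ define probability measures on $S$ by
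\[
\nu_y(\pm e_i)=\frac1{2d}\pm\frac{y_i}2,\qquad\nu^*=(1-\varepsilon)\delta_0+\varepsilon\nu_0.
\]
Their means are $y$ and $0$. In the binary tree with $2^r$ leaves, delete each vertex independently with probability $\alpha$, the root and the leaves included. Let $\mathcal L$ be the set of leaves whose path to the root is intact. A \emph{$y$-sample} is a random word $Z\in S^{2^r}$ whose entries, given $\mathcal L$, are independent, with law $\nu_y$ on $\mathcal L$ and $\nu^*$ elsewhere.

\begin{lemma}
\label{l:est}
If $\sigma$ is small enough in terms of $\alpha$ and $d$, there are $r$, $\varepsilon$ and a map $H_\gamma:S^{2^r}\to\R^d$, affine in $\gamma$ with rational coefficients, such that $|H_\gamma|_\infty\le1/(2d)$ and $\EE H_\gamma(Z)=F_\gamma(y)$ for every $y$-sample $Z$. For $y=0$ we also have $\EE[H_\gamma(Z)\mid\mathcal L]=0$.
\end{lemma}

\begin{proof}
The number $|\mathcal L|$ is the size of the $r$-th generation of a Galton--Watson process with mean offspring $2(1-\alpha)>1$. This process tends to infinity with some probability $p_\alpha>0$. Let $\sigma\le p_\alpha/(16d)$.

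Write $F_\gamma(y)=\sum_{k=1}^{k_0}F_k(y,\dots,y)$, where $F_k$ is $k$-linear. We use Hoeffding's U-statistics \cite{hoeffding}. For a word $Z$ with $N\ge k_0$ nonzero entries, let $W_k(Z)$ be the average of $F_k(Z_{l_1},\dots,Z_{l_k})$ over all $k$-tuples of distinct positions of nonzero entries. If repeated positions were allowed, $\sum_kW_k$ would be the value of $F_\gamma$ at the mean of these entries. Tuples with repetitions form a fraction $O(1/N)$. So there is $N_0\ge k_0$ such that $|\sum_kW_k|_\infty\le2\sigma$ whenever $N\ge N_0$, for all $\gamma$ and words of any length. Set $W_k=0$ when $N<N_0$, and choose $r$ with $b_*:=\mathbb P(|\mathcal L|\ge N_0)\ge p_\alpha/2$.

Given $\mathcal L$ and the set of nonzero positions, which contains $\mathcal L$, the entries of a $y$-sample are independent. Their mean is $y$ on $\mathcal L$ and $0$ elsewhere. The conditional mean of $W_k$ is therefore
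\[
\mathbf 1_{\{N\ge N_0\}}\binom{|\mathcal L|}{k}\binom Nk^{-1}F_k(y,\dots,y).
\]
Let $b_k$ be the expectation of the scalar factor. It is rational, it depends neither on $y$ nor on $\gamma$, and it tends to $b_*$ as $\varepsilon\to0$. Then $H_\gamma=\sum_kW_k/b_k$ has the stated means. As $\varepsilon\to0$, it converges uniformly to a map bounded by $2\sigma/b_*\le1/(4d)$. So a small $\varepsilon$ gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Take $\sigma=p_\alpha/(16d)$, and let $F=F_\gamma$ and $H=H_\gamma$ be given by Lemmas \ref{l:cube} and \ref{l:est}. Let
\[
E=S\times S^2\times S^4\times\dots\times S^{2^r},
\]
with elements $x=(x^0,\dots,x^r)$. Define $p(x,x',\cdot)$ as the law of the following random state $z$. With probability $\alpha$ there is a \emph{restart}, and all entries of $z$ are drawn independently from $\nu^*$. Otherwise $z^{j+1}$ is the concatenation $x^jx'^j$ for $0\le j<r$, and $z^0$ has law $\nu_{H(x^r)}$. The restart law has full support, so this is a rational family with $\alpha_1\ge\alpha$.

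\emph{The means.} The measure $\mu_n$ is the law at the root of a binary tree of height $n$ whose leaves carry independent states with law $\mu$, each other state being produced from its two children by $p$. We attach independent random variables to each internal vertex $o$: a restart coin, noise entries with law $\nu^*$ for all components, and a uniform variable. The last one generates a \emph{proposal} with law $\nu_{H(x^r_{o'})}$, where $o'$ is the first child of $o$. The proposal becomes the component $x^0_o$ if there is no restart.

Let $m_n$ be the mean of a proposal at height $n\ge1$, so that its law is $\nu_{m_n}$. Consider the component $x^r$ of a vertex at height $n+r$. Its $l$-th entry is the proposal of the $l$-th descendant at height $n$ if there is no restart on the path between them, both ends included. Otherwise it is a noise entry. So this component is an $m_n$-sample, and
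\begin{align}
m_{n+r+1}=F(m_n),\qquad\int x^0\,\mu_n(dx)=(1-\alpha)m_n.
\label{means}
\end{align}

\emph{The correlations.} We must also control the joint law of the components. We do so by conditioning on part of the randomness, as in the study of endogeny in \cite{ab}. Assign the component $x^j$ at height $n$, and its noise entries, to the class $n-j$ modulo $r+1$. Assign the uniform variables at height $n$ to the class $n$. Each component is a function of the leaves, the coins, and the variables of its own class.

Fix a class, and let $\mathcal G$ be generated by the leaves, the coins, and the variables of all other classes. For a vertex $o$ whose height $n\ge1$ lies in the fixed class, put
\[
Y_o=\EE[H(x^r_{o'})\mid\mathcal G],\qquad V_n=\EE|Y_o|^2\le1.
\]
Then $Y_o$ depends only on variables strictly below $o$, and $\EE Y_o=m_n$. Given $\mathcal G$, the proposals at height $n$ are independent with laws $\nu_{Y_o}$. Hence, for a vertex $o$ at height $n+r+1$,
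\[
Y_o=\Psi_{\mathcal L}\big((Y_l)_{l\in\mathcal L}\big).
\]
Here the $Y_l$ belong to the descendants of $o'$ at height $n$. They are independent, identically distributed, and independent of $\mathcal L$. The function $\Psi_{\mathcal L}((y_l))$ is $\EE H(Z)$ for a word with independent entries, of law $\nu_{y_l}$ on $\mathcal L$ and $\nu^*$ elsewhere. It is affine in each $y_l$, and $\Psi_{\mathcal L}(0)=0$ by Lemma \ref{l:est}.

We have $\partial\Psi_{\mathcal L}/\partial y_{l,i}=\EE[H(Z)\phi_{l,i}]$, where $\phi_{l,i}=\pm1/(2\nu_{y_l}(\pm e_i))$ if $Z_l=\pm e_i$, and $\phi_{l,i}=0$ otherwise. The variables $\phi_{l,i}$ are centred. They are orthogonal, being independent for different $l$ and disjointly supported for different $i$. Also $\EE\phi_{l,i}^2\le2d$, since $\nu_{y_l}(\pm e_i)\ge1/(4d)$. Bessel's inequality gives
\begin{align}
\sum_{l,i}\left|\frac{\partial\Psi_{\mathcal L}}{\partial y_{l,i}}\right|^2\le2d\,\EE|H(Z)|^2\le\frac12.
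\label{bessel}
\end{align}
By the Efron--Stein inequality \cite{steele}, the variance of a function of independent variables is at most the sum of its expected variances in each variable separately. As $\Psi_{\mathcal L}$ is affine in each variable, \eqref{bessel} bounds the total variance of $Y_o$ given $\mathcal L$ by $V_n/2$. The mean of $Y_o$ given $\mathcal L$ is $\Psi_{\mathcal L}(m_n,\dots,m_n)$, whose squared norm is at most $2^r|m_n|^2$ by \eqref{bessel}. Therefore
\begin{align}
V_{n+r+1}\le\tfrac12V_n+2^r|m_n|^2,\qquad n\ge1.
\label{variance}
\end{align}

Let $T_y$ be the operator $T$ with $H$ replaced by a constant $y$. It is $2$-Lipschitz, and $\pi_y:=T_y^{r+1}\mu$ does not depend on $\mu$. Put $\pi=\pi_0$. At a vertex $o$ of height $n$ in the fixed class, the coin and the components $x^1,\dots,x^r$ are $\mathcal G$-measurable. The conditional law of $x^0$ is $\nu^*$ or $\nu_{Y_o}$, according to the coin. Replacing $\nu_{Y_o}$ by $\nu_0$ turns $\mu_n$ into $T_0\mu_{n-1}$, so $\|\mu_n-T_0\mu_{n-1}\|_{TV}\le\sqrt{dV_n}$. Summing these errors, we get
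\begin{align}
\|\mu_{n+r+1}-\pi\|_{TV}\le2^r\sum_{j=1}^{r+1}\sqrt{dV_{n+j}}.
\label{distance}
\end{align}
By \eqref{variance} and \eqref{distance}, $m_n\to0$ implies $\mu_n\to\pi$.

\emph{Conclusion.} If $\mu$ is periodic, then by \eqref{means} each $m_n$ is a periodic point of $F$. Hence $m_n=0$ and $\mu=\pi$. Since $T$ has a fixed point by Brouwer's theorem, $\pi$ is invariant. For $\mu$ close to $\pi$ the vectors $m_1,\dots,m_{r+1}$ are small, so $m_n\to0$ by Lemma \ref{l:cube}(iii). This proves (a).

If $\gamma\in U$, Lemma \ref{l:cube}(ii) gives $|m_n|=O(4^{-n/(r+1)})$ uniformly in $\mu$. Then $V_n=O(2^{-n/(r+1)})$ by \eqref{variance}, and (b) follows from \eqref{distance} with $q=2^{-1/(2r+2)}$.

If $\gamma\notin U$, take the orbit $t_j(1,x_j)$ given by Lemmas \ref{l:test}(i) and \ref{l:cube}(i), and let $y$ be its first point. Start the chain from $\pi_y$. This amounts to extending the tree downwards, with proposals of law $\nu_y$ at heights $-r,\dots,0$. So \eqref{means} holds with $m_{-r}=\dots=m_0=y$, and
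\begin{align}
\int x^0\,\mu_n(dx)=(1-\alpha)\,t_j(1,x_j),\qquad j=\lceil n/(r+1)\rceil,\quad n\ge0.
\label{orbit}
\end{align}
The first coordinate of $x^0$ is bounded by $1$. Its mean is $0$ under $\pi$ and at least $3\kappa/8$ under $\mu_n$. This proves (c) with $c=3\kappa/8$.
\end{proof}

\subsection{One state space for all regions}
The converse part of Theorem \ref{th1} rests on a standard linearization argument, which we include for completeness.

\begin{lemma}
\label{l:lin}
If an affine kernel with positive coefficients is exponentially ergodic, then $\lambda_k\to0$ and $\alpha_k\to1$.
\end{lemma}

\begin{proof}
The limit $\pi$ is interior to the simplex. Let $q$ be the rate, and let $A$ be the derivative of $T$ at $\pi$, acting on vectors with zero sum. Suppose that $A$ has an eigenvalue of modulus at least $1$. Split $\mu-\pi=h_++h_-$ along the spectral subspaces for moduli $\ge1$ and $<1$. In suitable norms $|Ah_+|\ge a|h_+|$ and $|Ah_-|\le a_-|h_-|$, where $\max(a_-,q)<a<1$. Fix $a'$ with $\max(a_-,q)<a'<a$.

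In a small ball about $\pi$, the map $T$ preserves the cone $|h_-|\le|h_+|$ and multiplies $|h_+|$ there by at least $a'$. By uniform convergence and continuity, orbits which start close enough to $\pi$ never leave this ball. Such an orbit with $h_-=0\ne h_+$ contradicts the bound $Cq^n$.

Thus $A$ has spectral radius less than $1$, and $T$ contracts a ball about $\pi$ in a suitable norm. Some iterate maps the whole simplex into this ball, so the Lipschitz constants $\mathrm{Lip}(T^j)$ tend to zero. Replacing the factors of $Q_\mu$ by those of $Q_\nu$ one at a time, and applying Dobrushin's inequality, we obtain
\[
\lambda_k\le\lambda_1\sum_{j=0}^{k-1}(1-\alpha_1)^{k-1-j}\,\mathrm{Lip}(T^j)\to0,\qquad1-\alpha_k\le(1-\alpha_1)^k+\lambda_k\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
In any family, $\alpha_k$, $\lambda_k$ and $\sup_\mu\|\mu_k-\pi\|_{TV}$, for fixed $\pi$, are continuous in $\gamma$. Indeed, each is an extremum of a continuous function over a compact set; for $\lambda_k$ this function is the norm of the derivative of $\mu\mapsto Q_\mu(x,\cdot)$.

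By Lemma \ref{l:lin} and the $k$-step criterion, the region of exponential ergodicity is the union of the open sets $\{\lambda_k<\alpha_k\}$. For a rational family, Tarski's theorem \cite{tarski} decides whether $\lambda_k<\alpha_k$ at all points of the cube in a given rational box. So this union is effectively open, and the converse is proved.

For the direct part we add two parameters $\beta,\beta'$. Let $R_1,R_2,\dots$ be a computable list of the rational open boxes in $\R^s$ in which every box occurs infinitely often. For $I\subset\{1,2,\dots\}$ put $\beta(I)=\sum_{n\in I}2\cdot3^{-n}$. Let $O_n$ be the open $3^{-n}$-neighbourhood of the union of the intervals $[\beta(I),\beta(I)+3^{-n}]$ with $n\in I\subset\{1,\dots,n\}$. For any $I$, we have $\beta(I)\in O_n$ if and only if $n\in I$.

Let $U_n$ be the union of the boxes listed by the $n$-th program, and let $O_n'=(\frac342^{-n},\frac542^{-n})$. These intervals are disjoint. The set
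\[
\mathcal U=[0,1]^{s+2}\cap\bigcup_{n\ge1}\Big((R_n\times O_n\times\R)\cup(U_n\times\R\times O'_n)\Big)
\]
is effectively open. Theorem \ref{th2} for $\mathcal U$ gives $E,\pi,q,c$ and a rational family with parameters $(\gamma,\beta,\beta')$.

Fixing $(\beta,\beta')=(\beta(I),0)$ leaves a family with properties (a)--(c) for the set $[0,1]^s\cap\bigcup_{n\in I}R_n$, and every open set has this form. Fixing $(\beta,\beta')=(0,2^{-n})$ leaves a rational family for $[0,1]^s\cap U_n$, which proves (d).

For (e), we may assume $U\ne\emptyset$. Cover $U$ by rational open boxes $R^{(1)},R^{(2)},\dots$ whose closures meet the cube only inside $U$. Let $\Phi_j$ bound $\Phi$ on $R^{(j)}\cap U$, and let $Z_j$ be the cube with the first $j$ boxes removed. We keep $\beta'=0$ and choose $n_1<n_2<\dots$ with $R_{n_j}=R^{(j)}$ inductively.

Put $\beta_{j-1}=\beta(\{n_1,\dots,n_{j-1}\})$. By (c), both inequalities in (e) hold for all $k$ when $\gamma\in Z_{j-1}$ and $\beta=\beta_{j-1}$. By continuity and compactness we can take $n_j$ so large that they still hold for
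\[
k\le\Phi_j,\qquad\gamma\in Z_{j-1},\qquad\beta_{j-1}\le\beta\le\beta_{j-1}+3^{1-n_j}.
\]
The number $\beta=\beta(\{n_1,n_2,\dots\})$ lies in all these intervals and gives the region $U$. If $\gamma\in U$ and $R^{(j)}$ is the first box containing $\gamma$, then $\gamma\in Z_{j-1}$ and $\Phi(\gamma)\le\Phi_j$. This proves (e).
\end{proof}

\section{Examples of ergodicity regions}
\label{S:3}
Let $s=1$, so that a family is a segment $(1-\gamma)P^0+\gamma P^1$ between two affine kernels, as in \cite{shchegolev}. For a given $\alpha<1/2$, all the examples below live on the same state space and have the same invariant measure.

\emph{An arbitrary exceptional set.} Any compact subset of $[0,1]$ is the set of non-ergodic parameters of some family. The middle-thirds Cantor set, the Smith--Volterra Cantor set of positive measure, and the single point $\ln2$ have effectively open complements. So they occur for rational families.

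\emph{A non-computable critical value.} Let $\mathcal H\subset\{1,2,\dots\}$ be the set of indices of halting programs, and let $\gamma_*=\sum_{n\in\mathcal H}4^{-n}$. The interval $[0,\gamma_*)$ is effectively open. Hence some rational family has a single transition from ergodic to non-ergodic behaviour, at a point which is not a computable number.

\emph{Ergodicity at every computable parameter.} We use the covering of Kreisel and Lacombe \cite{kl}. Fix a rational $\delta>0$. Ask the $n$-th program for a rational approximation with accuracy $\delta2^{-n-2}$, and if it answers, list the open interval of radius $\delta2^{-n-1}$ about the answer. The union contains all computable numbers and has measure at most $\delta$. So some rational family is exponentially ergodic at every computable $\gamma$, in particular at every algebraic one, and yet it is non-ergodic on a set of measure at least $1-\delta$.

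\emph{The number of steps.} Take $U=(0,1]$ in Theorem \ref{th1}(e). At every $\gamma>0$ the chain converges with the same exponent $q$, and by Lemma \ref{l:lin} it passes the $k$-step test for large $k$. However, the least such $k$ and the constant $C(\gamma)$ can tend to infinity as fast as we please when $\gamma\to0$. This family has real coefficients.

For a rational family take $U=\bigcup_{n\in\mathcal H}O'_n$. The chain with $\gamma=2^{-n}$ is then ergodic exactly when $n\in\mathcal H$. Since each single test is decidable, no computable function of $n$ bounds the least successful $k$ for all $n\in\mathcal H$.

\section{Law of large numbers}
\label{S:4}
A law of large numbers under the $k$-step conditions is given in \cite{shchegolev}. Time averages might be expected to converge more widely, as they do for all finite linear chains. Ulam conjectured this for quadratic stochastic operators, and Zakharevich \cite{zakharevich} found a counterexample. We show that the region where the averages converge can also be any open set. For $g:E\to\R$ put $S_n=\sum_{j=0}^{n-1}g(X_j^\mu)$.

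\begin{theorem}
\label{th3}
Consider any of the families constructed in the proof of Theorem \ref{th1}. If $\gamma\in U$, then for all $g$ and $\mu$
\[
\EE\left|\frac{S_n}{n}-\int g\,d\pi\right|^2=O(1/n).
\]
If $\gamma\notin U$, there are $g$ and $\mu$ for which $S_n/n$ has no limit, even in distribution.
\end{theorem}

\begin{proof}
Since $\alpha_1\ge\alpha$, Dobrushin's inequality gives
\[
|\mathrm{cov}(g(X_i^\mu),g(X_j^\mu))|\le2\|g\|_\infty^2(1-\alpha)^{|i-j|}.
\]
So $S_n/n$ has variance $O(1/n)$. For $\gamma\in U$ its mean is $\int g\,d\pi+O(1/n)$ by (b), and the first claim follows.

Let $\gamma\notin U$. In the orbit constructed in Lemma \ref{l:test}(i), the initial value of $\upsilon$ in $[-1,1]$ is free. If it equals $\mathrm{Re}\,\e(t)$, then $\upsilon_j=\mathrm{Re}\,\e(2^jt)$. Let the binary expansion of $t$ consist of alternating blocks $00\dots0$ and $0101\dots01$, the ratio of the length of a block to the total length of the preceding ones tending to infinity.

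Within a block of the first kind $2^jt$ is close to $0$, and within a block of the second kind it is close to $1/3$ or $2/3$. More precisely, apart from a bounded number of positions in each block, $\upsilon_j\ge1/4$ in the first case and $\upsilon_j\le-1/4$ in the second.

Let $g(x)$ be the coordinate of $x^0$ which corresponds to $\upsilon$, and let $\mu$ be the initial law in \eqref{orbit}. Then $\EE g(X_n^\mu)=(1-\alpha)t_j\upsilon_j$, where $j=\lceil n/(r+1)\rceil$ and $3\kappa/4\le t_j\le5\kappa/4$. Taking $n$ at the ends of the blocks, we find
\[
\liminf_{n\to\infty}\EE S_n/n<0<\limsup_{n\to\infty}\EE S_n/n.
\]
The variables $S_n/n$ are uniformly bounded, so they cannot converge in distribution.
\end{proof}

\end{document}
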